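# Linear Codes for Erasure Broadcast Channels with Intermittent Feedback Can Require Quasi-Polynomial Sub-Packetization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vahid, Lin and Wang gave an outer bound for the two-user erasure broadcast channel whose state reports are lost at random, and conjectured that it is the capacity region. We determine how closely linear codes, of any block length and over any finite field, approach this bound when a packet consists of $L$ symbols. Suppose that each receiver is sometimes, given the feedback, the likelier but not a certain holder of a packet. This holds, for example, when all links are lossy and fail independently. Then the gap to the outer bound is positive for every $L$ and equals $\exp(-(\ln L)^{1/2+o(1)})$. The conjectured region is therefore reached in the limit, but more slowly than any power of $L$. For all other channel parameters, the gap is at most a negative power of $L$.

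**Index Terms.** Erasure broadcast channel, intermittent feedback, delayed CSI, linear codes, sub-packetization.

## I. Introduction

Feedback raises the throughput of a broadcast network by telling the transmitter which packets were overheard by the wrong user. Two such packets can then be combined in one transmission. When reports are lost, the transmitter is left with packets that were only possibly overheard. This paper asks what it costs to use them.

For the two-user erasure broadcast channel (BC), the capacity region with delayed channel state information (CSI) from both receivers is known [2], [3]. Reliable feedback from one receiver achieves the same region [4]. Vahid, Lin and Wang [1] introduced the model in which every report may be erased. They derived an outer bound and showed that it is tight in two cases: when one receiver's reports always arrive, and when the channel is symmetric and the reports are lost together. For independent losses they obtained a smaller inner bound, and conjectured that a better protocol would close the gap. Later work treated part-time feedback from a single receiver [5], and special cases of the related Blind Index Coding problem [6], [7].

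The protocols of [1] are built from XORs, random linear combinations and erasure codes. We study all linear codes, and allow each packet to be divided into $L$ symbols. Our contributions are a converse and a nearly matching protocol.

The converse holds under a condition that we call two-sided uncertainty, which covers the independent-loss setting of the conjecture. It shows that linear codes miss the outer bound for every $L$. To come within $\epsilon$ of it, they need
$$\ln L=\Omega\!\left(\frac{\ln^2(1/\epsilon)}{\ln\ln(1/\epsilon)}\right).$$
Neither a longer block nor a larger field removes this requirement. The proof extracts from any nearly optimal code a family of nearly optimal codes on much smaller spaces, and repeats this until the dimension runs out.

The protocol comes within $\epsilon$ of the whole outer bound, for all channel parameters, with $\ln L=O(\ln^2(1/\epsilon))$. Without two-sided uncertainty, a variant needs only $L=\mathrm{poly}(1/\epsilon)$.

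A comparable question has been studied for vector-space interference alignment. With at least four users and channel diversity $L$, Li and Özgür [8] proved a gap of order at least $L^{-1/2}$. For a fixed number of users, the scheme of Cadambe and Jafar [9] closes the gap polynomially fast. In our problem, two users already force slower than polynomial convergence.

Section II gives the model and Section III the results. Sections IV and V contain the proofs. Section VI discusses the results, and Section VII concludes.

## II. Problem Formulation

We use the channel of [1] with packet inputs $X[t]\in\mathbb F_q^L$. The binary model of [1] is $q=2$, $L=1$. Receiver $\mathsf{Rx}_i$ observes $Y_i[t]=X[t]$ if $S_i[t]=1$, and an erasure if $S_i[t]=0$. Write
$$p_i=1-\delta_i=\Pr(S_i=1)>0,\qquad \delta_{12}=\Pr(S_1=S_2=0).$$

The report of $\mathsf{Rx}_i$ reaches the transmitter when $S_{FiT}[t]=1$. After slot $t$, the transmitter thus learns
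$$F[t]=\big(S_{F1T}[t],\ S_{F2T}[t],\ S_{F1T}[t]S_1[t],\ S_{F2T}[t]S_2[t]\big).$$
All states are i.i.d. over time, and the feedback links are independent of the forward links. Let $\delta_{FF}=\Pr(S_{F1T}=S_{F2T}=0)$.

The messages $W_i\in\mathbb F_q^{nLR_i}$ are uniform and independent of each other and of the states. Rates are measured in packets per slot. A *linear code* of block length $n$ sends
$$X[t]=G_1[t]W_1+G_2[t]W_2+h[t],$$
where the matrices $G_i[t]$ and the vector $h[t]$ are arbitrary functions of $F[1],\dots,F[t-1]$. The term $h[t]$ allows headers, and the decoders are unrestricted. Let $\mathcal C_{\rm lin}(L)$ be the closure of the set of rate pairs that linear codes achieve with vanishing error probability as $n\to\infty$.

**Remark 2.1 (CSI at the receivers).** The model of [1] also has state links between the receivers. Our converse gives every state to both receivers, while our protocol lets each receiver use only its own outputs. The results therefore hold for any statistics of those links.

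For each feedback value $f$ of positive probability, let $\pi_i(f)=\Pr(S_i=1\mid F=f)$. Put
$$A=\mathbb E\max\{\pi_1(F),\pi_2(F)\}=\delta_{FF}\max\{p_1,p_2\}+(1-\delta_{FF})(1-\delta_{12}).$$
The outer-bound region of [1, Theorem 3.1] is
$$\mathcal C_{\rm out}=\Big\{(R_1,R_2)\ge0:\ \frac{R_1}{A}+\frac{R_2}{p_2}\le1,\quad \frac{R_1}{p_1}+\frac{R_2}{A}\le1\Big\}.$$
The *gap* $\Gamma(L)$ is the least $\epsilon\ge0$ such that $((R_1-\epsilon)^+,(R_2-\epsilon)^+)\in\mathcal C_{\rm lin}(L)$ for all $(R_1,R_2)\in\mathcal C_{\rm out}$.

The channel has *two-sided uncertainty* if there are feedback values $f,f'$ of positive probability with
$$\pi_1(f)<\pi_2(f)<1,\qquad \pi_2(f')<\pi_1(f')<1.\tag{1}$$
All constants below depend only on the law of $(S_1,S_2,F)$. In particular, they do not depend on $q$.

## III. Statement of the Main Results

The first theorem tightens both faces of $\mathcal C_{\rm out}$ for linear codes.

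**Theorem 3.1.** *Assume (1). There is $c\in(0,1)$ such that, for all integers $L,k\ge1$, every $(R_1,R_2)\in\mathcal C_{\rm lin}(L)$ satisfies*
$$(1+\gamma)\frac{R_1}{A}+\frac{R_2}{p_2}\le1,\qquad \frac{R_1}{p_1}+(1+\gamma)\frac{R_2}{A}\le1,\qquad \gamma=\Big(\frac ck\Big)^{k+1}L^{-1/k}.$$

So under (1), linear codes attain no point of either face at which both rates are positive. The next theorem shows that the loss vanishes as $L$ grows.

**Theorem 3.2.** *For every channel of Section II there is a constant $C$ such that, for $0<\epsilon\le1/2$, we have $\Gamma(L)\le\epsilon$ when:*

1. *$\ln L\ge C\ln^2(1/\epsilon)$, or*
2. *condition (1) fails and $\ln L\ge C\ln(1/\epsilon)$.*

Together, these theorems divide all channels into two classes.

**Theorem 3.3.** *There are constants $c_1,c_2>0$ such that the following holds for all large $L$. If (1) holds, then*
$$\exp\big(-c_1\sqrt{\ln L\,\ln\ln L}\big)\le\Gamma(L)\le\exp\big(-c_2\sqrt{\ln L}\big).$$
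*If (1) fails, then $\Gamma(L)\le L^{-c_2}$.*

*Proof.* The upper bounds restate Theorem 3.2. Under (1) we have $A>\max\{p_1,p_2\}$, so the two faces meet at a point $(R_1^*,R_2^*)$ with positive coordinates. Applying Theorem 3.1 to this point, reduced by $\Gamma(L)$, gives
$$\Gamma(L)\ge\frac{\gamma R_1^*}{2+A/p_2}.$$
Now take $k=\lceil\sqrt{\ln L/\ln\ln L}\rceil$. ∎

For an example, take the setting of [1, Theorem 3.3], where the two forward links and the two reports fail independently with probability $\delta\in(0,1)$. A lone erasure report from $\mathsf{Rx}_1$ gives $(\pi_1,\pi_2)=(0,1-\delta)$, and symmetrically for $\mathsf{Rx}_2$. Hence (1) holds.

At $\delta=1/2$, the protocol of [1] has sum-rate $4/7$, and the conjectured sum-capacity is $11/19$. Linear codes approach $11/19$ as $L\to\infty$. With $L=1$, they stay below it by a constant that is independent of the field.

**Remark 3.1 (Earlier ideas in the proofs).** Changing the correlation of the forward links, as in Step 2 below, follows [1]. Comparing ranks at two receivers under delayed CSI follows [10]. Claim 4.2 is a subspace analogue of the self-bounding property of nonnegative submodular functions [11]. The protocol borrows recursive recycling from [1], random coding against unknown side information from [6], and the forwarding of feedback to the receivers from [3].

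## IV. Proof of Theorem 3.1: Outer Bounds

By symmetry, it suffices to prove the first inequality. For subspaces $U,U'$, write $\dim(U\mid U')=\dim(U+U')-\dim U'$. For subspaces $V_t$ and a set $B$ of slots, write $V_B=\sum_{t\in B}V_t$ and $B_{<t}=\{s\in B:s<t\}$.

Suppose that each event $\{t\in B\}$ has probability $p$ and is independent of $(V_t,V_{B_{<t}})$. The chain rule for dimension then gives
$$\mathbb E\dim V_B=p\sum_t\mathbb E\dim(V_t\mid V_{B_{<t}}).\tag{2}$$

### Step 1: Reduction to ranks

Let $V_t$ be the row space of $G_1[t]$, so that $\dim V_t\le L$. Let $B_i=\{t:S_i[t]=1\}$ and $\rho_i=\mathbb E\dim V_{B_i}$. If $\Omega$ denotes all states, then $H(Y_i^n\mid W_2,\Omega)=\rho_i$ in $q$-ary units. Fano's inequality gives
$$nLR_1\le I(W_1;Y_1^n\mid W_2,\Omega)+o(n)=\rho_1+o(n),$$
$$nLR_2\le I(W_2;Y_2^n\mid\Omega)+o(n)\le nLp_2-\rho_2+o(n).$$
It is therefore enough to prove, for every linear code, that
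$$\frac{A}{p_2}\rho_2-\rho_1\ge\gamma\rho_1.\tag{3}$$

### Step 2: Labelled systems

With $f,f'$ from (1), define the positive constants
$$u=\frac{\pi_1(f')-\pi_2(f')}{1-\pi_2(f')},\qquad \eta_0=\frac{\pi_2(f)-\pi_1(f)}{1-\pi_1(f)},$$
$$e=\Pr(F=f')(1-\pi_2(f')),\qquad d_0=\Pr(F=f)(1-\pi_2(f)).$$
Both $u$ and $\eta_0$ are less than $1$. Fix $\eta=\eta_0/(2k)\le1/2$.

A *system* consists of the following objects on a finite interval of slots.

- There is an increasing sequence of finite $\sigma$-fields $\mathcal F_t$.
- Each slot $t$ has an $\mathcal F_{t-1}$-measurable subspace $V_t$ of a fixed ambient space. The dimension $\ell$ of the ambient space is called the dimension of the system.
- Each slot $t$ has an $\mathcal F_t$-measurable label that is independent of $\mathcal F_{t-1}$. The label is $\mathsf Z,\mathsf D,\mathsf E$ or $\mathsf O$, with probabilities $z$, $d>0$, $e$ and $1-z-d-e$.

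Each label also denotes the set of slots that carry it. Using independent coins, let $K$ contain each slot of $\mathsf E$ with probability $u$, and let $T_v$ contain each slot of $\mathsf D$ with probability $v$. These coins represent receptions that the transmitter does not see.

For $T\subseteq\mathsf D$, put $Q(T)=V_{\mathsf Z\cup T}$ and $Q_t(T)=V_{(\mathsf Z\cup T)_{<t}}$. Define
$$\psi(T)=\dim Q(T)+\sum_{t\in K}\dim(V_t\mid Q_t(T))-\dim V_{\mathsf Z\cup K},$$
$$r=\mathbb E\dim V_{\mathsf Z\cup K},\qquad \phi(v)=\sum_t\mathbb E\dim(V_t\mid Q_t(T_v)),\qquad \Delta(v)=\mathbb E\psi(T_v).$$
Let $a(v)=z+ue+vd\le1$. The label and coins of a slot are independent of the past, so as in (2),
$$\mathbb E\dim Q(T_v)=(z+vd)\phi(v),\qquad \Delta(v)=a(v)\phi(v)-r.\tag{4}$$

**Claim 4.1.** *The subspaces of a linear code form a system with $d\ge d_0$, $r\ge\rho_1$ and $\Delta(\eta)\le(A/p_2)\rho_2-\rho_1$.*

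*Proof.* Each $\rho_i$ depends only on the joint law of the sequences $F$ and $S_i$. We may therefore take $S_i[t]=\mathbf 1\{U_t\le\pi_i(F[t])\}$, where the $U_t$ are independent, uniform on $[0,1]$, and independent of the feedback sequence. A slot then reaches at least one receiver with probability $A$.

Define $\tau$ by $1-\tau=(1-\pi_2(f))/(1-\eta)$. Since $\eta\le\eta_0$, we have $\pi_1(f)\le\tau<\pi_2(f)$. Label slot $t$ as follows:

- $\mathsf D$ if $F[t]=f$ and $U_t>\tau$;
- $\mathsf E$ if $F[t]=f'$ and $U_t>\pi_2(f')$;
- otherwise $\mathsf Z$ if some receiver gets the packet, and $\mathsf O$ if neither does.

Let $\mathcal F_t$ be generated by the feedback values and labels up to time $t$. This gives a system with $d\ge d_0$.

Condition on $\mathcal F_n$. The slots of $\mathsf D$ miss $\mathsf{Rx}_1$ and reach $\mathsf{Rx}_2$ independently with probability $\eta$. The slots of $\mathsf E$ miss $\mathsf{Rx}_2$ and reach $\mathsf{Rx}_1$ independently with probability $u$. We may thus take $T_\eta=B_2\cap\mathsf D$ and $K=B_1\cap\mathsf E$, and then $a(\eta)=A$.

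From $B_1\subseteq\mathsf Z\cup K$ we get $r\ge\rho_1$. From $B_2\subseteq\mathsf Z\cup T_\eta$ and (2) we get $\rho_2\ge p_2\phi(\eta)$. Now apply (4). ∎

Steps 3–5 concern an arbitrary system.

### Step 3: A sampling inequality

For $s\in\mathsf D\setminus T$, define
$$M_s(T)=\big(V_s\cap Q(T)\big)+\sum_{t\in K,\ t>s}V_s\cap\big(V_t+Q_t(T)\big),$$
$$\sigma_s(T)=\dim V_s-\dim M_s(T).$$
Thus $\sigma_s$ measures the part of $V_s$ that is neither in $Q(T)$ nor delivered piece by piece in later slots of $K$.

**Claim 4.2.** *We have $\psi\ge0$, and $\Delta(v)/v$ is nonincreasing on $(0,1]$. Moreover,*
$$\mathbb E\sum_{s\in\mathsf D\setminus T_v}\sigma_s(T_v)\le\frac{1-v}{v}\Delta(v).\tag{5}$$

*Proof.* We first show that, for every outcome and every $T\subseteq\mathsf D$,
$$\sum_{s\in T}\sigma_s(T\setminus s)\le\psi(T).\tag{6}$$
For $s\in T$, let $N_s=Q(T\setminus s)+M_s(T\setminus s)$. Then $N_s+V_s=Q(T)$, and the modular law gives $N_s\cap V_s=M_s(T\setminus s)$. So $Q(T)/N_s$ has dimension $\sigma_s(T\setminus s)$.

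The natural map
$$Q(T)\longrightarrow\bigoplus_{s\in T}Q(T)/N_s$$
is onto, because $V_s$ maps onto the summand indexed by $s$ and to zero in every other summand. Its kernel $N$ therefore has dimension $\dim Q(T)-\sum_{s\in T}\sigma_s(T\setminus s)$.

Clearly $V_{\mathsf Z}\subseteq N$. We check that $V_t\cap Q_t(T)\subseteq N$ for every $t\in K$. Take $x$ in this intersection and $s\in T$.

- If $s>t$, then $x\in Q(T\setminus s)\subseteq N_s$.
- If $s<t$, write $x=y+y'$ with $y\in V_s$ and $y'\in Q_t(T\setminus s)$. Then $y=x-y'\in M_s(T\setminus s)$, so $x\in N_s$.

It follows that
$$\dim V_{\mathsf Z\cup K}\le\dim N+\sum_{t\in K}\dim(V_t\mid Q_t(T)),$$
which is (6). In particular, $\psi\ge0$.

Next let $s\in\mathsf D\setminus T$. Adding $s$ to $T$ raises $\dim Q(T)$ by $\dim V_s-\dim(V_s\cap Q(T))$. For $t>s$, it lowers $\dim(V_t\mid Q_t(T))$ by
$$\alpha_t=\dim\big(V_s\cap(V_t+Q_t(T))\big)-\dim\big(V_s\cap Q_t(T)\big).$$
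Since $Q_t(T)\subseteq Q(T)$, we have $\dim M_s(T)\le\dim(V_s\cap Q(T))+\sum_{t\in K,\,t>s}\alpha_t$. Hence
$$\psi(T\cup s)-\psi(T)\le\sigma_s(T).\tag{7}$$

Let $\Sigma(v)=\mathbb E\sum_{s\in\mathsf D}\sigma_s(T_v\setminus s)$. The term indexed by $s$ does not depend on the coin of $s$. So (6) gives $v\Sigma(v)\le\Delta(v)$, and the left side of (5) equals $(1-v)\Sigma(v)$. This proves (5).

Finally, differentiating the product measure (Russo's formula) and using (7),
$$\Delta'(v)=\mathbb E\sum_{s\in\mathsf D}\big[\psi(T_v\cup s)-\psi(T_v\setminus s)\big]\le\Sigma(v)\le\frac{\Delta(v)}v.$$
Thus $\Delta(v)/v$ is nonincreasing. ∎

### Step 4: A new system inside each uncertain packet

Define the *loss* of a system as
$$\Lambda=\Delta(\eta)+(\ell-r).$$
Both terms are nonnegative.

Draw $T=T_\eta$ and relabel its slots as $\mathsf Z$. Let $\mathcal F'_t$ be generated by $\mathcal F_t$ and the part of $T$ up to time $t$. In the formulas below, $\mathsf Z$, $\mathsf D$ and $Q$ keep their original meanings.

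For each $s\in\mathsf D\setminus T$, we construct a *child*. Its ambient space is $V_s/(V_s\cap Q_s(\mathsf D))$, of dimension $\ell_s=\dim(V_s\mid Q_s(\mathsf D))$. For $t>s$, its subspace $V_t^s$ is the image in this quotient of
$$V_s\cap\big(V_t+Q_t(T\cup\mathsf D_{<s})\big).$$
This subspace is $\mathcal F'_{t-1}$-measurable, and the new label of $t$ is independent of $\mathcal F'_{t-1}$. Conditionally on $\mathcal F'_s$, the child is therefore a system on the slots after $s$, with label probabilities
$$(z+\eta d,\ (1-\eta)d,\ e).$$
Denote its quantities by $r_s,\phi_s,\Lambda_s$; they are functions of $\mathcal F'_s$. Unmarked sums over $s$ run over all children.

**Claim 4.3.** *The children satisfy*
$$\mathbb E\sum_s\ell_s\ge(1-\eta)d\,r,\qquad \mathbb E\sum_s\Lambda_s\le\frac3\eta\Delta(\eta).$$

*Proof.* Since $\ell_s$ is determined before the label of $s$,
$$\mathbb E\sum_s\ell_s=(1-\eta)d\,\phi(1).\tag{8}$$
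Also $\phi(1)\ge a(1)\phi(1)\ge r$, because $\Delta(1)\ge0$. This proves the first inequality.

For the second, we first bound $\ell_s-r_s$. The image of $M_s(T)$ in the child lies in the sum of the $V_t^s$ over $t>s$ in $\mathsf Z\cup T\cup K$. For the terms of $M_s(T)$ indexed by $K$, this is immediate. For the term $V_s\cap Q(T)$, there are two cases.

- If $\mathsf Z\cup T$ has a slot after $s$, its last slot $t$ satisfies $Q(T)=V_t+Q_t(T)$, so the term maps into $V_t^s$.
- Otherwise $Q(T)\subseteq Q_s(\mathsf D)$, and the term maps to zero.

The image of $M_s(T)$ has codimension at most $\sigma_s(T)$. By (5),
$$\mathbb E\sum_s(\ell_s-r_s)\le\frac{1-\eta}{\eta}\Delta(\eta).\tag{9}$$

We next bound $\phi_s(\eta)$. Using new coins, let $T'$ contain each slot of $\mathsf D\setminus T$ with probability $\eta$. Then $T''=T\cup T'$ is distributed as $T_w$, where $w=1-(1-\eta)^2$.

Let $J_s$ be the sum of the $V_t^s$ over $t>s$ in $\mathsf Z\cup T''$. By (4) applied to the child,
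$$\mathbb E[\dim J_s\mid\mathcal F'_s]=(z+wd)\phi_s(\eta).$$
For $s\in\mathsf D\setminus T''$, the space $J_s$ lies in the image of $V_s\cap Q(T''\cup\mathsf D_{<s})$. This intersection contains $V_s\cap Q_s(\mathsf D)$, so
$$\dim J_s\le\ell_s-\dim\big(V_s\mid Q(T''\cup\mathsf D_{<s})\big).$$
Sum this over $s\in\mathsf D\setminus T''$. The subtracted terms telescope to $\dim Q(\mathsf D)-\dim Q(T'')$.

Neither $J_s$ nor $\ell_s$ depends on the new coin of $s$. Taking expectations and using (4) and (8), we get
$$\begin{aligned}(1-\eta)(z+wd)\,\mathbb E\sum_s\phi_s(\eta)&\le(1-w)d\,\phi(1)-(z+d)\phi(1)+(z+wd)\phi(w)\\&=(z+wd)\big(\phi(w)-\phi(1)\big).\end{aligned}$$
Cancel $z+wd>0$. Using (8) again and $a(w)+(1-w)d=a(1)$, we obtain
$$\mathbb E\sum_s\big[a(w)\phi_s(\eta)-\ell_s\big]\le\frac{\Delta(w)-\Delta(1)}{1-\eta}\overset{(a)}\le\frac{2-\eta}{1-\eta}\Delta(\eta)\le3\Delta(\eta).\tag{10}$$
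Here $(a)$ uses $\Delta(1)\ge0$ and $\Delta(w)\le(w/\eta)\Delta(\eta)$, both from Claim 4.2.

The child's value of $a(\eta)$ is the parent's $a(w)$. Hence
$$\Lambda_s=\big[a(w)\phi_s(\eta)-\ell_s\big]+2(\ell_s-r_s).$$
By (9) and (10), $\mathbb E\sum_s\Lambda_s\le(1+2/\eta)\Delta(\eta)\le(3/\eta)\Delta(\eta)$. ∎

### Step 5: Small loss forces small children

Let $\bar u=\min\{u,1-u\}$ and $C_0=2/(e\bar u^2)$.

**Claim 4.4.** *For every real $m\ge1$,*
$$\mathbb E\sum_s\ell_s\mathbf 1\{\ell_s\ge\ell/m\}\le C_0m\Lambda.$$

*Proof.* With $T$ as in Step 4, let
$$x_t=\dim(V_t\mid Q_t(T)),\qquad \Xi=\dim Q(T)+\sum_{t\in K}x_t.$$
Since $\psi\ge0$, we have $|\Xi-\ell|\le\psi(T)+\ell-\dim V_{\mathsf Z\cup K}$.

Condition on everything except $K$, and let $\xi$ be the conditional mean of $|\Xi-\ell|$. Then $\mathbb E\xi\le\Lambda$. Put
$$y=\sum_{t\in\mathsf E}x_t\mathbf 1\{x_t\ge\ell/m\}.$$
If $y>0$, some single coin of $K$ changes $\Xi$ by at least $\ell/m$. Conditioning on the other coins and using the triangle inequality gives $\xi\ge\bar u\ell/m$.

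The conditional mean of $\Xi$ is at least $uy$ and at most $\ell+\xi$. So $uy\le\ell+\xi\le2m\xi/\bar u$ when $y>0$. In all cases, then, $y\le2m\xi/\bar u^2$.

Finally, $\ell_s\le x_s$, and $x_t$ is independent of the label of $t$. Therefore
$$\mathbb E\sum_s\ell_s\mathbf 1\{\ell_s\ge\ell/m\}\le\sum_t\mathbb E\big[x_t\mathbf 1\{x_t\ge\ell/m\}\big]=\frac{\mathbb Ey}{e}\le C_0m\Lambda.\qquad∎$$

### Step 6: Iteration

Start from the system of Claim 4.1, whose quantities we denote by $r$ and $\Delta$. Set $m=L^{1/k}$.

Generation $0$ consists of all children of this system. Their dimensions are at most $L$. Generation $j+1$ consists of those children of generation $j$ whose dimension is strictly less than $1/m$ times that of their parent. Every system in generation $k$ has dimension less than $L/m^k=1$, and hence dimension zero.

Through generation $k$, the probability of label $\mathsf D$ is at least
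$$(1-\eta)^{k+1}d_0\ge\Big(1-\frac1{2k}\Big)^{2k}d_0\ge d_*:=\frac{d_0}4.$$

Let $\mathcal M_j$ and $\mathcal L_j$ be the expected total dimension and the expected total loss of generation $j$. Losses are nonnegative, so discarding children cannot increase their total. Claim 4.3 gives
$$\mathcal M_0\ge d_*r,\qquad \mathcal L_j\le(3/\eta)^{j+1}\Delta(\eta).$$
In any system, the quantity $r$ is at least the dimension minus the loss. Claims 4.3 and 4.4 therefore give, for $j<k$,
$$\mathcal M_{j+1}\ge d_*(\mathcal M_j-\mathcal L_j)-C_0m\mathcal L_j\ge d_*\mathcal M_j-2C_0m\mathcal L_j.$$
Iterating,
$$0=\mathcal M_k\ge d_*^{k+1}r-2C_0m(3/\eta)^{k+1}\Delta(\eta).$$
Substituting $\eta=\eta_0/(2k)$ yields
$$\Delta(\eta)\ge\Big(\frac ck\Big)^{k+1}L^{-1/k}\,r,\qquad c=\frac{d_0\eta_0}{48C_0}.$$
With Claim 4.1, this proves (3) and Theorem 3.1. ∎

## V. Proof of Theorem 3.2: Transmission Protocol

Fix $(R_1,R_2)\in\mathcal C_{\rm out}$ and a small $\epsilon>0$. We achieve rates $R_i-O(\epsilon)$, with constants independent of the rate pair. Rescaling $\epsilon$ then gives the theorem.

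**Frames.** Let
$$m=\lceil\epsilon^{-3}\rceil,\qquad k=\Big\lceil\frac{2\ln(1/\epsilon)}{\min\{p_1,p_2\}}\Big\rceil,\qquad B=\lceil k/\epsilon\rceil.$$
A frame has $B+k$ stages of $m$ slots each. Call it *typical* if, in every stage, the frequency of every event concerning $(S_1,S_2,F)$ is within $\epsilon$ of its probability. By Hoeffding's inequality, a frame is typical with probability $1-O(\epsilon)$.

Each packet begins with a header listing the earlier feedback values of its frame. This takes at most $4(B+k)m$ symbols, which is at most $\epsilon L$ once $L\ge\mathrm{poly}(1/\epsilon)$.

The rules below assign symbols of both users to each slot. The transmitter stacks these symbols, pads the vector with zeros to a fixed length, and multiplies it by a uniformly random matrix with at least $(1-\epsilon)L$ rows. The product fills the rest of the packet. All random choices are made in advance and will be fixed as part of the code.

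### Case 1: Arbitrary channel parameters

We describe user 1; user 2 is symmetric. Call a slot *recycled* if $\pi_2(F)>\pi_1(F)$, and put
$$\lambda=\Pr(\text{recycled or }S_1=1),\qquad \nu_j=\Pr(\text{recycled and }S_j=0).$$
Then
$$\lambda-\nu_1=p_1,\qquad \lambda-\nu_2=A.\tag{11}$$
Indeed, $\lambda-\nu_2$ is the mean of the quantity that equals $\pi_2(F)$ on recycled slots and $\pi_1(F)$ on the others. Let $\kappa=\lceil m(\lambda-\epsilon)\rceil$ and $\kappa'=\lceil m(p_1-\epsilon)\rceil$.

**Fresh blocks.** Each of the first $B$ stages introduces one block of $b_1$ input symbols. This block has depth $0$.

**Recursive step.** A block of depth $g<k$ is encoded by an $[m,\kappa]$ maximum distance separable (MDS) code. This produces $m$ pieces, each $1/\kappa$ the size of the block, and one piece is assigned to each slot of the stage. A piece whose slot is recycled becomes a separate block of depth $g+1$ in the next stage.

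**Termination.** A block of depth $k$ uses an $[m,\kappa']$ MDS code, and its pieces are not sent again.

Reed–Solomon codes over the extension of $\mathbb F_q$ of degree $\lceil\log_2m\rceil$ provide $\mathbb F_q$-linear encoders, as long as $b_1$ is a multiple of $\kappa^k\kappa'\lceil\log_2m\rceil$. Let $b_1$ be the largest such multiple not exceeding $(1-C'\epsilon)mLR_1$, where $C'$ is a large constant.

**Decoding a slot.** A block of depth $g$ descends from pieces sent in $g$ recycled slots, one in each of the preceding $g$ stages. Call its pieces *new* for $\mathsf{Rx}_j$ if that receiver missed all $g$ slots. A receiver that has solved its earlier received slots can compute every piece that is not new.

In a typical frame, each stage has at most $(m(\nu_j+\epsilon))^g$ blocks of depth $g$ whose pieces are new for $\mathsf{Rx}_j$. Put $\theta_j=(\nu_j+\epsilon)/(\lambda-\epsilon)$. The number of user-1 symbols in a slot that are new for $\mathsf{Rx}_j$ is then at most
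$$\frac{b_1}{\kappa}\sum_{g<k}\theta_j^g+\frac{b_1}{\kappa'}\theta_j^k.\tag{12}$$
For small $\epsilon$, (11) gives $\theta_j\le1-p_1/2$, so $\theta_j^k\le\epsilon$. Hence (12) is at most
$$(1+O(\epsilon))\frac{b_1}{m(\lambda-\nu_j)}.$$

Adding the two users and applying (11), the numbers of new symbols at $\mathsf{Rx}_1$ and $\mathsf{Rx}_2$ are at most
$$\frac{1+O(\epsilon)}m\Big(\frac{b_1}{p_1}+\frac{b_2}A\Big)\qquad\text{and}\qquad\frac{1+O(\epsilon)}m\Big(\frac{b_1}{A}+\frac{b_2}{p_2}\Big).\tag{13}$$
Since $(R_1,R_2)\in\mathcal C_{\rm out}$, both are at most $(1-2\epsilon)L$ when $C'$ is large.

The positions of the new symbols are independent of the slot's random matrix. The corresponding columns are therefore linearly dependent with probability at most $q^{-\epsilon L}$. By a union bound and induction over time, with probability $1-O(\epsilon)$ the frame is typical and each receiver learns every piece in every slot it receives.

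**Decoding the blocks.** On that event, $\mathsf{Rx}_1$ receives at least $\kappa'$ pieces of every block of depth $k$, and recovers the block. A block of depth $g<k$ has at least $\kappa$ pieces that were received by $\mathsf{Rx}_1$ or recycled. The recycled pieces are blocks of depth $g+1$. Downward induction on $g$ thus recovers all fresh blocks. The same holds for $\mathsf{Rx}_2$.

**Achievable rates.** Fix the random choices so that each receiver recovers, on average, a fraction $1-O(\epsilon)$ of its input symbols. From the headers, it knows which symbols its equations determine. Frames are independent, so a random linear outer code across many frames gives vanishing error probability at a rate cost of $O(\epsilon)$. User $i$ obtains the rate
$$(1-O(\epsilon))\frac{Bb_i}{(B+k)mL}\ge R_i-O(\epsilon)-\frac{m^k\lceil\log_2m\rceil}{L}.$$
Since $k\ln m=O(\ln^2(1/\epsilon))$, Case 1 follows.

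### Case 2: Condition (1) fails

After exchanging the users if necessary, $\pi_2(F)>\pi_1(F)$ implies $\pi_2(F)=1$. We keep the frames and the decoding of slots, and change how symbols are assigned.

**User 1.** Now $\nu_2=0$ and $\lambda=A$. Use the preceding construction, but terminate at depth $1$. The count (12) becomes
$$\frac{b_1}m\Big(\frac1\lambda+\frac{\nu_j}{\lambda p_1}+O(\epsilon)\Big).$$
By (11), the bracket equals $1/p_1+O(\epsilon)$ for $j=1$ and $1/A+O(\epsilon)$ for $j=2$. The divisibility requirement on $b_1$ is now polynomial in $1/\epsilon$.

**User 2.** Introduce $b_2=\lfloor(1-C'\epsilon)mLR_2\rfloor$ symbols in each of the first $B$ stages. Assign each symbol, without an MDS code, to an independent uniform slot of its stage. If that slot has $\pi_2(F)<1$, assign the symbol in the same way in the next stage. Stop after at most $k$ attempts.

Let $\nu'_j=\Pr(\pi_2(F)<1,\ S_j=0)$. Then $1-\nu'_2=p_2$. Also $1-\nu'_1=A$, because $\pi_1\ge\pi_2$ whenever $\pi_2<1$.

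Condition on the states of a typical frame. A symbol introduced $g$ stages earlier is assigned to a given slot, with all earlier attempts missed by $\mathsf{Rx}_j$, with probability at most $(\nu'_j+\epsilon)^g/m$. These events are independent across symbols. The number of new user-2 symbols in the slot thus has mean and variance at most
$$\frac{b_2}{m(1-\nu'_j-\epsilon)}=O(L).$$
By Chebyshev's inequality, it exceeds this bound by $\epsilon L$ with probability $O(1/(\epsilon^2L))$.

For $L\ge\mathrm{poly}(1/\epsilon)$, the bounds (13) therefore hold throughout the frame, up to an additive $\epsilon L$, with probability $1-O(\epsilon)$. A larger $C'$ absorbs this term, and the slots are decoded as before.

A user-2 symbol fails to reach $\mathsf{Rx}_2$ only if $k$ attempts are all erased. This has probability at most $\delta_2^k\le\epsilon$. The same outer code gives rates $R_i-O(\epsilon)$, and every requirement on $L$ is polynomial in $1/\epsilon$. This completes the proof of Theorem 3.2. ∎

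## VI. Discussion on Other Regimes and Blind Side Information

Condition (1) holds whenever $0<\delta_{12}<\min\{\delta_1,\delta_2\}$ and each receiver's report sometimes arrives alone. This includes channels in which exactly one report arrives in every slot. There $\delta_{FF}=0$, so $\mathcal C_{\rm out}$ is the full-feedback region. That region is achievable when the report always comes from the same receiver [4]. When the reporting receiver is random, linear codes need quasi-polynomially many symbols per packet to approach it.

The condition also holds with a single reporting receiver. Take independent forward links with $0<\delta_2<\delta_1<1$, and let only $\mathsf{Rx}_2$ report, with a loss probability in $(0,1)$. Silence serves as $f$ in (1), and an erasure report serves as $f'$.

The authors of [1] identified Blind Index Coding as the obstacle to their conjecture. The two proofs suggest the following informal account of it. A possibly overheard packet must be encoded by itself, so that a receiver holding it can cancel all its pieces. It must also be spread over $\mathrm{poly}(1/\epsilon)$ slots, to average out the unreported erasures at the intended receiver. Its pieces are in turn possibly overheard, and this continues for about $\ln(1/\epsilon)$ rounds before the remainder is negligible. Multiplying the splitting factors gives $\ln L$ of order $\ln^2(1/\epsilon)$.

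## VII. Conclusion

Linear codes approach the outer bound of [1] for all channel parameters as the number $L$ of symbols per packet grows. Under two-sided uncertainty they never attain it, and their gap is $\exp(-(\ln L)^{1/2+o(1)})$. Otherwise the gap is at most a negative power of $L$.

Two questions are not settled here. The exponents in Theorem 3.3 differ by a factor of order $\sqrt{\ln\ln L}$. Also, the converse uses intersections of subspaces and the integrality of dimension, so it makes no claim about nonlinear codes.
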